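\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\bf The Exact Class of Loss Functions for Convergence of the Splitting Method for Support Vector Machines in Reproducing Kernel Banach Spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
We study the splitting method of Mo, Wei and Ye for support vector machines in the $\frac{2m}{2m-1}$-norm reproducing kernel Banach space, $m\ge2$. For every nonsingular kernel matrix and every large fixed penalty, we prove that the whole iterative sequence converges to a stationary point, provided that the loss is lower semi-continuous, subanalytic and locally bounded, and that all its regular subgradients are proximal. This includes the ramp loss and the 0-1 loss, and it requires neither a Lipschitz gradient nor prox-regularity. The condition on subgradients is exact: every subanalytic loss violating it occurs in a problem with periodic iterates for all large penalties. Under the rank condition of Mo, Wei and Ye, we replace their two conditions at the origin by a necessary and sufficient one, and we obtain a penalty threshold independent of the initial value.

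\section{Introduction}

A support vector machine (SVM) in a reproducing kernel Banach space (RKBS) minimizes an empirical loss plus a power of a Banach norm \cite{XuYe}. For the $\frac{2m}{2m-1}$-norm RKBS, Mo, Wei and Ye \cite{MWY} reduce this problem to a tensor optimization and solve it by the alternating direction method of multipliers (ADMM). Let $L$ be the loss, and let $\Phi_n\in\R^N$ list the values of the $n$-th basis function at the $N$ inputs. Their main theorem asserts convergence to a stationary point for a large penalty $\beta$ under four conditions:
\begin{itemize}
\item[(A1)] $L(\bx,y,\cdot)$ is lower semi-continuous and subanalytic;
\item[(A2)] $L(\bx,y,\cdot)$ is continuous at $0$;
\item[(A3)] $0$ is not a limiting subgradient of $L(\bx,y,\cdot)$ at $0$;
\item[(A4)] the matrices $\Phi_n\Phi_n^T$ span all symmetric $N\times N$ matrices.
\end{itemize}
Condition (A3) excludes the ramp loss and the 0-1 loss. Condition (A4) needs at least $N(N+1)/2$ basis functions, and it fails for the Gaussian basis of \cite{MWY} as soon as two inputs are opposite. Moreover, the threshold for $\beta$ in \cite{MWY} contains a constant taken from the iterative sequence, which itself depends on $\beta$.

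We improve this theorem in three ways.
\begin{itemize}
\item Theorem \ref{main} drops (A2) and (A3) and weakens (A4) to nonsingularity of the kernel matrix. It holds for all locally bounded losses satisfying (A1) that have no \emph{cusp}, that is, no regular subgradient that fails to be proximal.
\item Theorem \ref{cycle} shows that no loss with a cusp can be added to this class. Example \ref{singular} shows that nonsingularity cannot be dropped either.
\item Under (A1) and (A4), Theorem \ref{exact} replaces (A2) and (A3) by a necessary and sufficient condition. It contains the theorem of \cite{MWY}, with a threshold that depends only on the problem.
\end{itemize}

The usual theory of nonconvex ADMM \cite{LiPong,TP,WYZ} requires one term to have a Lipschitz gradient. This suits the Hilbert case $m=1$ \cite{MoYe}, but for $m\ge2$ the relevant gradient is only H\"older continuous. Atenas and Solodov \cite{AS} dispense with smoothness, using vanishing stepsizes, and prove stationarity of the cluster points of bounded iterates for locally Lipschitz, Clarke regular terms. The closest fixed-penalty result we know is that of Lin, Yang, Chen and Ma \cite{LYCM}. They assume prox-regular terms and a subtransversality condition, which bounds a primal and dual correction linearly by the feasibility residual. They also show that a H\"older version of that condition is not enough in general. In our setting the loss may have jumps and concave kinks, and the dual correction may be only of H\"older order.

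Our proof borrows several tools. We use the Douglas--Rachford envelope of \cite{TP}, the residual monotonicity argument of \cite{HeYuan}, and the Kurdyka--\L ojasiewicz argument of \cite{ABS}. Controlling the multiplier by a duality gap and an error bound is an idea of Zhang and Luo \cite{ZL}, and cumulative bounds on dual ascent also appear in \cite{LYCM}. We add two ingredients. The first is that an even tensor order gives a linear error bound in the primal variable alone, for every kernel. The second is a separation of scales: steps that raise the envelope are much shorter than steps that cross a jump or a concave kink.

Section \ref{s2} describes the model and proves the error bound. Section \ref{s3} recalls the method. Section \ref{s4} contains the convergence analysis, and Section \ref{s5} gives the examples of nonconvergence.

\section{Support Vector Machines in the $\frac{2m}{2m-1}$-norm RKBS}\label{s2}

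Throughout, $m\ge2$, $q=2m$ and $p=\frac{2m}{2m-1}\in(1,2)$. The Euclidean norm is $\|\cdot\|$. The letter $C$ denotes positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

\subsection{The Space and the Tensor}

Let $\phi_n:X\to\R$, $n\in\mathbb N$, be a linearly independent basis with $\sum_n|\phi_n(\bx)|<\infty$ for all $\bx\in X$. The RKBS $\B$ consists of the functions $f=\sum_na_n\phi_n$ with $\|f\|_\B^p=\sum_n|a_n|^p<\infty$. Given data $(\bx_i,y_i)_{i=1}^N$, a loss $L$ with values in $[0,\infty)$ and $\lambda>0$, put
\[
\ell_i(\tau)=\tfrac1NL(\bx_i,y_i,\tau),\qquad F(\alpha)=\sum_{i=1}^N\ell_i(\alpha_i).
\]
The SVM problem is
\begin{equation}\label{svm}
\min_{f\in\B}\ \T(f):=F\big(f(\bx_1),\dots,f(\bx_N)\big)+\lambda\|f\|_\B^p .
\end{equation}
With $\Phi_n=(\phi_n(\bx_i))_{i=1}^N$ and $c\in\R^N$, the tensor notation of \cite{MWY} reads
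\[
\A c^q=\sum_n(\Phi_n^Tc)^q,\quad \A c^{q-1}=\sum_n(\Phi_n^Tc)^{q-1}\Phi_n,\quad \A c^{q-2}=\sum_n(\Phi_n^Tc)^{q-2}\Phi_n\Phi_n^T .
\]
The \emph{kernel matrix} is $\sum_n\Phi_n\Phi_n^T$. It is nonsingular exactly when the $\Phi_n$ span $\R^N$. We assume this everywhere except in Example \ref{singular}.

Define $g^*(\gamma)=\frac1q(p\lambda)^{1-q}\A\gamma^q$, and let $g$ be its convex conjugate. The inequality $(a^{q-1}-b^{q-1})(a-b)\ge2^{2-q}|a-b|^q$ gives
\[
\ip{\nabla g^*(\gamma)-\nabla g^*(\gamma')}{\gamma-\gamma'}\ge C^{-1}\|\gamma-\gamma'\|^q .
\]
Hence $g$ is convex, $C^1$ and homogeneous of degree $p$, with $\nabla g=(\nabla g^*)^{-1}$ and
\begin{equation}\label{holder}
\|\nabla g(z)-\nabla g(z')\|\le C\|z-z'\|^{p-1}.
\end{equation}
If $z=\A c^{q-1}$ and $\gamma=p\lambda c$, then
\begin{equation}\label{dict}
\gamma=\nabla g(z),\qquad g(z)=\lambda\A c^q=\tfrac1p\ip\gamma z\asymp\|\gamma\|^q\asymp\|z\|^p .
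\end{equation}

\subsection{An Error Bound}

The next lemma combines a finite quadrature argument going back to Richter \cite{Richter} with a sign-pattern argument in the spirit of Hoffman \cite{Hoffman}.

\begin{lemma}\label{eb}
There is $\kappa\ge1$ with the following property. If $u,z,\hat z\in\R^N$ satisfy $(u_i-\hat z_i)\big(\nabla g(z)-\nabla g(\hat z)\big)_i\le0$ for all $i$, then
\[
\max\{\|u-\hat z\|,\|z-\hat z\|\}\le\kappa\|u-z\| .
\]
\end{lemma}

\begin{proof}
The polynomials $\pi_n(\gamma)=(\Phi_n^T\gamma)^q$ span a finite-dimensional space, which contains $\pi=\sum_n\pi_n$. Suppose that $\pi$ is not a finite nonnegative combination of the $\pi_n$. By separation, some nonzero linear functional on this space is nonnegative at every $\pi_n$ and nonpositive at $\pi$. It then vanishes at every $\pi_n$, which is impossible. Therefore
\[
g^*(\gamma)=\frac1q\sum_{j=1}^M(v_j^T\gamma)^q
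\]
for some finite matrix $V=(v_1,\dots,v_M)$.

Put $d=\nabla g(z)-\nabla g(\hat z)$, $b=u-\hat z$ and $a_j=(v_j^T\nabla g(z))^{q-1}-(v_j^T\nabla g(\hat z))^{q-1}$. Then $Va=z-\hat z$ and $b-Va=u-z$. Also $a_j$ has the same sign as $v_j^Td$, and $b_id_i\le0$.

Let $O$ be the closed cone of pairs $(a',b')$ each of whose coordinates is a nonnegative multiple of the corresponding coordinate of $(a,b)$. If $(a',b')\in O$ and $b'=Va'$, then $\sum_ja_j'v_j^Td=d^Tb'\le0$. All terms of this sum are nonnegative, so $a'=0$ and $b'=0$. By compactness, $\|(a',b')\|\le C_O\|b'-Va'\|$ on $O$. The cone $O$ depends only on the signs of the coordinates of $(a,b)$, so only finitely many cones occur. The lemma follows.
\end{proof}

\section{The Splitting Method}\label{s3}

For $\beta>0$, the augmented Lagrangian is
\[
\mathcal L_\beta(\alpha,c,\gamma)=F(\alpha)+\lambda\A c^q+\ip\gamma{\alpha-\A c^{q-1}}+\tfrac\beta2\|\alpha-\A c^{q-1}\|^2 .
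\]
Let $F$ be lower semi-continuous. Starting from $(c_0,\gamma_0)$, the method of \cite{MWY} is
\begin{align}
&\alpha_{k+1}\in\operatorname*{argmin}_\alpha\mathcal L_\beta(\alpha,c_k,\gamma_k),\tag{S-1}\\
&\A c_{k+1}^{q-1}+\tfrac{p\lambda}\beta c_{k+1}=\alpha_{k+1}+\tfrac1\beta\gamma_k,\tag{S-2}\\
&\gamma_{k+1}=\gamma_k+\beta(\alpha_{k+1}-\A c_{k+1}^{q-1})=p\lambda c_{k+1},\tag{S-3}\\
&s_{k+1}=\textstyle\sum_n(\Phi_n^Tc_{k+1})^{q-1}\phi_n .\tag{S-4}
\end{align}
Equation (S-2) has a unique solution. Any minimizer may be selected in (S-1).

Put $t=1/\beta$. For $k\ge1$, and also for $k=0$ if $\gamma_0=p\lambda c_0$, define
\begin{gather*}
z_k=\A c_k^{q-1},\qquad u_k=\alpha_{k+1},\qquad e_k=u_k-z_k,\qquad \xi_k=-\gamma_k-e_k/t,\\
a_k=z_{k+1}-z_k,\qquad r_k=t(\gamma_{k+1}-\gamma_k).
\end{gather*}
Then $z_k=(s_k(\bx_i))_{i=1}^N$ and $\gamma_k=\nabla g(z_k)$. By (S-3) and convexity,
\begin{equation}\label{split}
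e_k=a_k+r_k,\qquad \ip{a_k}{r_k}\ge0,\qquad \|a_k\|,\|r_k\|\le\|e_k\| .
\end{equation}

For $\ell:\R\to\R$, let $\Gamma_t(\ell)$ be the set of pairs $(u,\xi)\in\R^2$ such that
\begin{equation}\label{prox}
\ell(\tau)\ge\ell(u)+\xi(\tau-u)-\tfrac1{2t}(\tau-u)^2\qquad\text{for all }\tau\in\R .
\end{equation}
Step (S-1) says exactly that $(u_{k,i},\xi_{k,i})\in\Gamma_t(\ell_i)$ for all $i$. Its optimal value is the envelope
\begin{equation}\label{env}
E_k=F(u_k)+g(z_k)+\ip{\gamma_k}{e_k}+\tfrac1{2t}\|e_k\|^2\ \ge\ g(z_k)-\tfrac t2\|\gamma_k\|^2 .
\end{equation}

\begin{lemma}\label{basic}
We have
\begin{equation}\label{onestep}
t(E_{k+1}-E_k)\le\tfrac32\|r_k\|^2-\tfrac14\|e_k\|^2 .
\end{equation}
Suppose that $e_k\to0$ and $z_k\to z_*$ along a subsequence, and put $\gamma_*=\nabla g(z_*)$. Then $E_k\to F(z_*)+g(z_*)$ along this subsequence, and
\begin{equation}\label{fix}
F(\alpha)\ge F(z_*)-\ip{\gamma_*}{\alpha-z_*}-\tfrac\beta2\|\alpha-z_*\|^2\qquad\text{for all }\alpha\in\R^N .
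\end{equation}
\end{lemma}

\begin{proof}
Use $E_{k+1}\le\mathcal L_\beta(u_k,c_{k+1},\gamma_{k+1})$, $u_k-z_{k+1}=r_k$ and $g(z_{k+1})-g(z_k)\le\ip{\gamma_{k+1}}{a_k}$. This gives
\[
t(E_{k+1}-E_k)\le\ip{r_k}{e_k}+\tfrac12\|r_k\|^2-\tfrac12\|e_k\|^2=\|r_k\|^2-\tfrac12\|a_k\|^2 .
\]
Since $\|e_k\|^2\le2\|a_k\|^2+2\|r_k\|^2$, we obtain \eqref{onestep}. Along the subsequence, $u_k\to z_*$ and $\xi_k\to-\gamma_*$. Inequality \eqref{prox} at $\tau=z_{*,i}$ and lower semi-continuity give $F(u_k)\to F(z_*)$. Now pass to the limit in \eqref{env} and \eqref{prox}.
\end{proof}

\section{Convergence Analysis}\label{s4}

\subsection{Assumptions}

A number $v$ is a \emph{regular subgradient} of $\ell$ at $\sigma$ if $\ell(\sigma+x)\ge\ell(\sigma)+vx-o(|x|)$ as $x\to0$. It is a \emph{proximal subgradient} if this holds with $O(x^2)$ in place of $o(|x|)$. We call $(\sigma,v)$ a \emph{cusp} of $\ell$ if $v$ is a regular but not a proximal subgradient at $\sigma$.

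\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] Each $\ell_i$ is lower semi-continuous and subanalytic.
\item[(ii)] Each $\ell_i$ is locally bounded and has no cusp.
\item[(iii)] The kernel matrix is nonsingular.
\end{itemize}
\end{assumption}

Convex and weakly convex functions have no cusp. Neither does a lower semi-continuous function made of finitely many pieces that are $C^2$ up to their endpoints, whatever its jumps and kinks. Thus (i) and (ii) hold for the hinge, logistic, sigmoid, ramp, truncated least squares and lower semi-continuous 0-1 losses, and for the four losses tested in \cite{MWY}. A typical cusp is that of $\max\{0,1-|\tau|^{3/2}\}$ at the origin.

Condition (iii) holds for a strictly positive definite kernel and any distinct inputs. Condition (A4) is much stronger. It implies that
\begin{equation}\label{rank}
\A c^{q-2}\text{ is nonsingular for every }c\ne0,
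\end{equation}
because $(\Phi_n^Tc)(\Phi_n^Td)=0$ for all $n$ then forces $cd^T+dc^T=0$. The Gaussian basis of \cite{MWY} satisfies $\phi_n(-\bx)=\pm\phi_n(\bx)$. So if $\bx_2=-\bx_1$, then \eqref{rank} fails for $c=(1,1,0,\dots,0)$, with null vector $d=(1,-1,0,\dots,0)$.

We use two standard facts.
\begin{itemize}
\item[(F1)] A bounded function on $(0,x_0)$ whose graph is subanalytic in $\R^2$ is given near $0$ by a convergent Puiseux series $\sum_{j\ge0}b_jx^{j/n}$. Globally subanalytic sets are closed under first-order definitions. See \cite{DM}.
\item[(F2)] Let $\Lambda$ be proper, lower semi-continuous and globally subanalytic, with $\Lambda(\bar w)$ finite. Then there are $\theta\in(0,1)$ and $C$ such that $|\Lambda(w)-\Lambda(\bar w)|^\theta\le C\|w^*\|$ for every regular subgradient $w^*$ at $w$, whenever $(w,\Lambda(w))$ is close to $(\bar w,\Lambda(\bar w))$. See \cite[Section 4]{BDLS}.
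\end{itemize}
Under (i), applying (F1) to the truncations $\min\{\ell_i,C\}$ shows that on each side of each point, $\ell_i$ either tends to $+\infty$ or has a Puiseux expansion. Likewise, truncation and restriction to a ball show that the conclusion of (F2) holds at every point for
\[
\Lambda(u,\gamma)=F(u)+\ip\gamma u-g^*(\gamma).
\]

\subsection{Convergence of the Splitting Method}

We say that $\{s_k\}$ \emph{converges properly} if $\sum_k\|s_{k+1}-s_k\|_\B<\infty$, if $\|s_k-s_*\|_\B=O(k^{-\varsigma})$ for its limit $s_*$ and some $\varsigma>0$, and if
\begin{equation}\label{stat}
\T(f)\ge\T(s_*)-\frac\beta2\sum_{i=1}^N|f(\bx_i)-s_*(\bx_i)|^2\qquad\text{for all }f\in\B .
\end{equation}
By \eqref{stat}, $0$ is a Fr\'echet subgradient of $\T$ at $s_*$, so $s_*$ is a stationary point of \eqref{svm}.

\begin{theorem}\label{main}
Suppose that Assumption \ref{ass} holds. For every bounded set of initial values there is $\beta_{\min}$ such that, for all $\beta>\beta_{\min}$, every sequence $\{s_k\}$ started in this set converges properly. One threshold serves all initial values if, for some $R>0$,
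\begin{equation}\label{tail}
\xi\tau\ge-R|\tau|\quad\text{whenever $|\tau|\ge R$ and $\xi$ is a regular subgradient of some $\ell_i$ at $\tau$.}
\end{equation}
\end{theorem}

Condition \eqref{tail} holds if each tail of each loss is Lipschitz or convex. This is true of all the losses listed above.

For the second theorem, we say that $(G_r)$ holds if $F(\alpha)\ge F(0)-C\|\alpha\|^r$ near $0$ for some $C$.

\begin{theorem}\label{exact}
Suppose that Assumption \ref{ass}\,(i) and \eqref{rank} hold.
\begin{itemize}
\item[(a)] Let $(G_2)$ hold or $(G_p)$ fail. Then for every $\lambda>0$ there is $\beta_{\min}$ such that $\{s_k\}$ converges properly for all $\beta>\beta_{\min}$ and all initial values.
\item[(b)] Let $(G_p)$ hold and $(G_2)$ fail. Then for each sufficiently large $\lambda$ and all sufficiently large $\beta$, no sequence $\{s_k\}$ started at $c_0=\gamma_0=0$ converges.
\end{itemize}
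\end{theorem}

If (A3) holds at even one sample, then $(G_p)$ fails. Hence part (a) contains the main theorem of \cite{MWY}.

Both proofs start by isolating the steps at which $E_k$ can increase. Put
\[
\omega_k=t\max\big\{\|\nabla g(z)-\gamma_k\|:\ \|z-z_k\|\le\kappa\|e_k\|\big\}.
\]
By \eqref{split} and \eqref{holder}, there is $C_0$, depending only on $g$, such that
\begin{equation}\label{omega}
\|r_k\|\le\omega_k\le C_0t\|e_k\|^{p-1}.
\end{equation}
Call the index $k$ \emph{stiff} if $\omega_k>\|e_k\|/8$. If $k$ is not stiff, then $E_{k+1}\le E_k$ by \eqref{onestep}. If $k$ is stiff, then \eqref{omega} gives
\begin{equation}\label{stiff}
\|e_k\|\le\delta\quad\text{and}\quad\omega_k\le\delta,\qquad\text{where }\delta:=(8C_0t)^{1/(2-p)} .
\end{equation}
Since $p>1$, we have $\delta=o(t)$ as $t\to0$. We shall derive convergence from the following property.

\begin{itemize}
\item[(P)] For all $K,\varepsilon>0$ there is $t_0>0$ such that the following holds for $t<t_0$. Let $k$ be a stiff index of any iterative sequence, let $1\le i\le N$, and let $(u,\xi),(u',\xi')\in\Gamma_t(\ell_i)$ satisfy
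\[
|u-u_{k,i}|+t|\xi-\xi_{k,i}|\le K\delta,\qquad 0<u'-u\le K\delta .
\]
Then $t(\xi'-\xi)\ge-\varepsilon(u'-u)$.
\end{itemize}

The first lemma will be used to verify (P). The next three show that (P) implies convergence.

\begin{lemma}\label{oned}
Let $\ell:\R\to[0,\infty)$ be lower semi-continuous and subanalytic, and suppose that $(\sigma,v)$ is not a cusp of $\ell$. Let $t_n\downarrow0$, and let $(u_n,\xi_n),(u_n',\xi_n')\in\Gamma_{t_n}(\ell)$ satisfy $(u_n,\xi_n)\to(\sigma,v)$ and $0<u_n'-u_n=o(t_n)$. If $\ell$ is bounded near $\sigma$, or if $u_n-\sigma=o(t_n)$, then
\[
\liminf_{n\to\infty}\ t_n\frac{\xi_n'-\xi_n}{u_n'-u_n}\ge0 .
\]
\end{lemma}

\begin{proof}
Suppose not, and pass to a subsequence on which the quotient stays below a negative constant. Adding two instances of \eqref{prox} gives $0<\xi_n-\xi_n'\le(u_n'-u_n)/t_n$, so $\xi_n'\to v$. After translating and subtracting an affine function, we may assume $\sigma=v=\ell(\sigma)=0$. Passing to a further subsequence leaves two cases.

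(I) The ratios $|u_n|/t_n$ are bounded away from $0$. Then $\ell$ is bounded near $0$, and we may assume that all the points lie on one side of $0$. There $\ell'(u_n)=\xi_n\to0$, so the Puiseux series of $\ell'$ has only positive exponents. Hence $\tau\ell''(\tau)\to0$. By the mean value theorem the quotient tends to $0$, a contradiction.

(II) We have $u_n=o(t_n)$. Call a side of $0$ \emph{used} if it contains $u_n$ or $u_n'$ for infinitely many $n$. Inequality \eqref{prox} at $\tau=0$ and lower semi-continuity give $\ell(u_n),\ell(u_n')\to0$. So on a used side both $\ell$ and $\ell'$ tend to $0$. In particular $\ell(u_n)=o(t_n)$.

For any $h>0$, inequality \eqref{prox} now gives $\ell(\pm ht_n)\ge-h^2t_n/2-o(t_n)$. The limits of $\ell(\pm\tau)/\tau$ as $\tau\downarrow0$ exist in $[-\infty,\infty]$, and they are at least $-h/2$ for every $h>0$. Thus $0$ is a regular subgradient at $0$, and by hypothesis it is proximal.

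On a used side, therefore, either $\ell$ vanishes near $0$, or its leading term $b|\tau|^r$ has $r>1$ and satisfies $r\ge2$ or $b>0$. Hence $\ell''\ge-\rho$ there for some $\rho>0$. So $\ell'(\tau)+\rho\tau$ is nondecreasing on each used side, with limit $0$ at $0$. If $u_n=0$, then $\xi_n\le0$, because the right derivative of $\ell$ at $0$ vanishes. Similarly $\xi_n'\ge0$ if $u_n'=0$. In all cases $\xi_n+\rho u_n\le\xi_n'+\rho u_n'$ for large $n$. The quotient is then at least $-\rho t_n$, a contradiction.
\end{proof}

From now on we fix
\[
\varepsilon=10^{-6}\kappa^{-2},\qquad C_1=803\kappa^2,\qquad B_j=\omega_j\|e_j\|+C_1\|e_j\|^2 .
\]

\begin{lemma}\label{local}
Let $I=\{j,\dots,l\}$. Suppose that for all $k,k'\in I$ and all $i$,
\begin{equation}\label{hypo}
t(\xi_{k,i}-\xi_{k',i})(u_{k,i}-u_{k',i})\ge-\varepsilon(u_{k,i}-u_{k',i})^2 .
\end{equation}
Then $\sum_{k\in I}\|r_k\|^2\le\frac1{50}\sum_{k\in I}\|e_k\|^2+B_j$.
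\end{lemma}

\begin{proof}
Write $\Sigma=\sum_{k\in I}\|e_k\|^2$ and $d_k=e_{k+1}-e_k$. Then
\begin{equation}\label{incr}
u_{k+1}-u_k=a_k+d_k=e_{k+1}-r_k,\qquad t(\xi_{k+1}-\xi_k)=-r_k-d_k=a_k-e_{k+1}.
\end{equation}
For $j\le k<l$, condition \eqref{hypo} gives $\ip{a_k+d_k}{r_k+d_k}\le2\varepsilon(\|e_k\|^2+\|d_k\|^2)$. By \eqref{split}, the left side is at least $\frac12(\|e_{k+1}\|^2-\|e_k\|^2+\|d_k\|^2)$. Summation yields
\begin{equation}\label{second}
\|e_l\|^2+\frac12\sum_{k=j}^{l-1}\|d_k\|^2\le\|e_j\|^2+4\varepsilon\Sigma .
\end{equation}

Put $\eta_k=\xi_k+\varepsilon u_k/t$. By \eqref{hypo}, the finite set $\{(u_{k,i},\eta_{k,i}):k\in I\}\subset\R^2$ is monotone for each $i$. Hence there is a separable convex function $h:\R^N\to\R$ with $\eta_k\in\partial h(u_k)$ for all $k\in I$. Let $w_k=\eta_k+\gamma_k=(\varepsilon u_k-e_k)/t$, and let $\hat z_k$ minimize the coercive function $h+g-\ip{w_k}\cdot$. Then $w_k-\nabla g(\hat z_k)\in\partial h(\hat z_k)$. Since $\partial h$ is monotone in each coordinate, Lemma \ref{eb} applies and gives
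\[
\|u_k-\hat z_k\|\le\kappa\|e_k\|,\qquad \|z_k-\hat z_k\|\le\kappa\|e_k\| .
\]

Consider the duality gap
\begin{align*}
S_k&=h^*(\eta_k)+g^*(\gamma_k)-(h+g)^*(w_k)\\
&=\big[h(\hat z_k)-h(u_k)-\ip{\eta_k}{\hat z_k-u_k}\big]+\big[g(\hat z_k)-g(z_k)-\ip{\gamma_k}{\hat z_k-z_k}\big].
\end{align*}
Both brackets are nonnegative. The subgradient inequalities at $\hat z_k$ give $S_k\le\ip{\nabla g(\hat z_k)-\gamma_k}{e_k}$. Thus $0\le tS_k\le\omega_k\|e_k\|$.

Next, $u_{k+1}\in\partial h^*(\eta_{k+1})$, $z_{k+1}=\nabla g^*(\gamma_{k+1})$ and $\hat z_k\in\partial(h+g)^*(w_k)$. So for $j\le k<l$, convexity gives
\[
t(S_{k+1}-S_k)\le\ip{u_{k+1}-\hat z_k}{t(w_{k+1}-w_k)}-\ip{e_{k+1}}{r_k}.
\]
Here $t(w_{k+1}-w_k)=\varepsilon a_k-(1-\varepsilon)d_k$ and $\|u_{k+1}-\hat z_k\|\le2\kappa\|e_k\|+\|d_k\|$. Also $\ip{e_{k+1}}{r_k}\ge\|r_k\|^2-\|d_k\|\|e_k\|$. Consequently
\begin{align*}
\|r_k\|^2+t(S_{k+1}-S_k)&\le2\kappa\varepsilon\|e_k\|^2+4\kappa\|e_k\|\|d_k\|+\|d_k\|^2\\
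&\le\big(2\kappa\varepsilon+\tfrac1{100}\big)\|e_k\|^2+401\kappa^2\|d_k\|^2 .
\end{align*}
Sum over $j\le k<l$, add $\|r_l\|^2\le\|e_l\|^2$, and use \eqref{second}. We get
\[
\sum_{k\in I}\|r_k\|^2\le\omega_j\|e_j\|+(802\kappa^2+1)\|e_j\|^2+\big(\tfrac1{100}+3214\kappa^2\varepsilon\big)\Sigma ,
\]
which proves the lemma.
\end{proof}

\begin{lemma}\label{global}
Suppose that (P) holds. Then there is $t_0>0$ such that for $t<t_0$, every iterative sequence and all $1\le j\le l$,
\begin{equation}\label{descent}
E_{l+1}+\frac1{8t}\sum_{k=j}^l\|e_k\|^2\le E_j+2C_0\|e_j\|^p+\frac{2C_1}t\|e_j\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix an integer $n\ge50(C_1+1)$, and take $t_0$ from (P) with $K=4n^2$ and the $\varepsilon$ fixed above. Call $k$ \emph{long} if $\|e_k\|>n\delta$. By \eqref{stiff}, a long index is not stiff.

Link two stiff indices in $[j,l]$ if they differ by at most $n$ and no long index lies between them. This divides the stiff indices into connected clusters. For a cluster with first index $b$ and last index $b'$, consider the window $[\max\{j,b-n\},b)$. We choose a starting index $\bar b$ as follows.
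\begin{itemize}
\item[(1)] If the window contains a long index, let $k'$ be the last one and put $\bar b=b$. There is no stiff index in $[k',b)$. By \eqref{stiff}, $B_{\bar b}\le(C_1+1)\delta^2\le\frac1{50}\|e_{k'}\|^2$.
\item[(2)] If the window contains no long index, it contains no stiff index either. If moreover $b-n\ge j$, let $\bar b$ minimize $\|e_k\|$ over the window. Then
\[
B_{\bar b}\le(C_1+1)\|e_{\bar b}\|^2\le\frac1{50}\sum_{k=b-n}^{b-1}\|e_k\|^2 .
\]
\item[(3)] In the remaining case put $\bar b=j$. This can happen only for the first cluster.
\end{itemize}
The indices used in (1) and (2) to bound $B_{\bar b}$ lie after the preceding cluster and before $b$. Hence the intervals $I=[\bar b,b']$ are disjoint, and the sum of all the $B_{\bar b}$ is at most $B_j+\frac1{50}\sum_{k=j}^l\|e_k\|^2$.

We claim that each such $I$ satisfies \eqref{hypo}. It contains no long index, so by \eqref{incr} both $u_k$ and $t\xi_k$ move by at most $2n\delta$ per step in $I$. Every index of $I$ is within $n$ steps of a stiff index of $I$. Therefore (P) gives \eqref{hypo} whenever $|u_{k,i}-u_{k',i}|\le2n\delta$. Now list the distinct values $u_{k,i}$, $k\in I$, in increasing order. Neighbouring values differ by at most $2n\delta$, because some step crosses the gap between them. Adding the inequalities of (P) for neighbouring values proves \eqref{hypo} for all pairs.

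Apply Lemma \ref{local} to each $I$. The other indices are not stiff and satisfy $\|r_k\|^2\le\|e_k\|^2/64$. Altogether,
\[
\sum_{k=j}^l\|r_k\|^2\le\frac1{25}\sum_{k=j}^l\|e_k\|^2+B_j .
\]
Summing \eqref{onestep} and using \eqref{omega} gives \eqref{descent}.
\end{proof}

\begin{lemma}\label{conv}
Suppose that Assumption \ref{ass}\,(i) holds. If an iterative sequence satisfies \eqref{descent} for all $1\le j\le l$, then $\{s_k\}$ converges properly.
\end{lemma}

\begin{proof}
By \eqref{descent}, $E_k$ is bounded above. Since $q>2$, \eqref{env} and \eqref{dict} show that $\gamma_k$ and $z_k$ are bounded and that $E_k$ is bounded below. Hence $\Sigma_j:=\sum_{k\ge j}\|e_k\|^2$ is finite, and $e_k\to0$. Then \eqref{descent} gives $\limsup_lE_l\le\liminf_jE_j$, so $E_k$ has a limit $E_*$.

By Lemma \ref{basic}, $\Lambda=E_*$ on the compact set of cluster points of $(u_k,\gamma_k)$. Moreover $\Lambda(u_k,\gamma_k)=E_k-\|e_k\|^2/(2t)\to E_*$, and $(-e_k/t,e_k)$ is a regular subgradient of $\Lambda$ at $(u_k,\gamma_k)$. Cover the cluster set by finitely many neighbourhoods from (F2). We obtain $\theta\in(0,1)$ with
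\[
|E_j-E_*|\le C\big(\|e_j\|^{1/\theta}+\|e_j\|^2\big)\qquad\text{for large }j .
\]
Let $\nu=\min\{p,1/\theta\}\in(1,2)$. Letting $l\to\infty$ in \eqref{descent} gives $\Sigma_j\le C\|e_j\|^\nu$ for large $j$.

If some $\Sigma_j$ vanishes, the sequence is eventually constant. Otherwise, by concavity,
\[
\Sigma_j^{1-1/\nu}-\Sigma_{j+1}^{1-1/\nu}\ge(1-1/\nu)\Sigma_j^{-1/\nu}\|e_j\|^2\ge C^{-1}\|e_j\| .
\]
Also $\Sigma_{j+1}\le\Sigma_j-C^{-1}\Sigma_j^{2/\nu}$, which implies $\Sigma_j=O(j^{-\nu/(2-\nu)})$. Thus
\[
\sum_{k\ge j}\|e_k\|\le C\Sigma_j^{1-1/\nu}=O\big(j^{-(\nu-1)/(2-\nu)}\big).
\]
We have $\|c_{k+1}-c_k\|\le\|e_k\|/(tp\lambda)$. By H\"older's inequality, the map $c\mapsto\sum_n(\Phi_n^Tc)^{q-1}\phi_n$ is locally Lipschitz from $\R^N$ to $\B$. This proves the finite length of $\{s_k\}$ and the rate.

Let $c_*$ be the limit of $c_k$. Apply the gradient inequality for $\lambda|\cdot|^p$ at each coefficient $(\Phi_n^Tc_*)^{q-1}$ of $s_*$, and sum over $n$. For $f\in\B$ and $\alpha=(f(\bx_i))_{i=1}^N$, this gives
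\[
\lambda\|f\|_\B^p\ge\lambda\|s_*\|_\B^p+\ip{\gamma_*}{\alpha-z_*}.
\]
Adding \eqref{fix} yields \eqref{stat}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
First suppose that \eqref{tail} holds. Then $\ip{\xi_k}{u_k}\ge-C(\|\xi_k\|+\|u_k\|)$. At stiff indices, \eqref{stiff} gives $u_k=z_k+o(1)$ and $\xi_k=-\gamma_k+o(1)$, uniformly as $t\to0$. Hence $\ip{\gamma_k}{z_k}\le C(1+\|\gamma_k\|+\|z_k\|)$. By \eqref{dict}, the pairs $(u_k,\xi_k)$ at stiff indices lie in one bounded set, for all sequences and all small $t$.

If (P) failed, we could therefore find violations with $t_n\to0$, a fixed $i$, and convergent pairs $(u,\xi)$. Since $\delta=o(t)$, this would contradict Lemma \ref{oned}. So (P) holds, and Lemmas \ref{global} and \ref{conv} give the result for all initial values.

In general, fix a bounded set of initial values and let $t\le1$. Choose a large $R$ such that every $\ell_i$ is analytic at $\pm R$. Let $\tilde\ell_i$ equal $\ell_i$ on $[-R,R]$, extended by the constants $\ell_i(\pm R)$. These losses satisfy Assumption \ref{ass} and \eqref{tail}. So their iterative sequences satisfy \eqref{descent} for $t<t_0(R)$.

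We claim that for these sequences the points $o_k=\A c_k^{q-1}-t\gamma_k$ lie in a ball independent of $t$ and of the large number $R$. Comparison with $\alpha=o_k$ in (S-1) gives
\begin{equation}\label{near}
\|\alpha_{k+1}-o_k\|^2\le2tF(o_k),
\end{equation}
and likewise for the modified losses. Hence $z_1+t\gamma_1=\alpha_1+t\gamma_0$ is uniformly bounded. Since $\ip{z_1}{\gamma_1}\ge0$, so are $z_1$ and $\gamma_1=\nabla g(z_1)$. Next, $E_1\le F(z_1)+g(z_1)$ and \eqref{env} bound both $E_1$ and $\|e_1\|^2/t$. The constants $C_0$ and $C_1$ do not depend on the losses. Thus \eqref{descent} with $j=1$, together with \eqref{env} and \eqref{dict}, proves the claim.

Now take $R$ so large that $\|o\|+\sqrt{2F(o)}<R$ for every $o$ in this ball. By \eqref{near}, the original and the modified problems have the same minimizers in (S-1) as long as $o_k$ lies in the ball. By induction, for $t<t_0(R)$ every sequence of the original problem started in the given set is a sequence of the modified problem. It therefore satisfies \eqref{descent}, with the same values $E_k$. Lemma \ref{conv}, applied to the original losses, completes the proof.
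\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{exact}]
Condition \eqref{rank} implies that the kernel matrix is nonsingular. By the inverse function theorem and homogeneity, it also gives $\|\nabla^2g(z)\|\le C\|z\|^{p-2}$ for $z\ne0$. Suppose that $k$ is stiff and $\|z_k\|\ge K\delta$ with $K\ge2\kappa$. Since $t\delta^{p-2}$ is constant, we get $\omega_k\le CK^{p-2}\|e_k\|$. For large $K$ this contradicts stiffness. With \eqref{holder} and \eqref{stiff}, we conclude that for some $C_2$ independent of $t$,
\begin{equation}\label{origin}
\|z_k\|,\ \|z_{k+1}\|,\ \|u_k\|,\ t\|\xi_k\|\le C_2\delta\qquad\text{at every stiff index }k .
\end{equation}

(a) By Lemmas \ref{global} and \ref{conv}, it suffices to prove (P). If $(G_2)$ holds, then $(0,0)$ is not a cusp of any $\ell_i$. By \eqref{origin}, the pairs in (P) satisfy $u=o(t)$ and $\xi=o(1)$. So (P) follows from Lemma \ref{oned}.

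If $(G_p)$ fails, (F1) provides an index $i$, an exponent $r\in(0,p)$ and $b,b'>0$ with the following properties. Near $0$ we have $\ell_i(\tau)-\ell_i(0)\ge-b'|\tau|^r$, and on one side of $0$ we have $\ell_i(\tau)-\ell_i(0)\le-b|\tau|^r$. Fix $K$ with $bK^r>b'C_2^r$. At a stiff index, use \eqref{prox} with $\tau=\pm K\delta$ on that side. By \eqref{origin},
\[
-b(K\delta)^r\ge-b'(C_2\delta)^r-O(\delta^2/t).
\]
Since $\delta^2/t=8C_0\delta^p=o(\delta^r)$, this is impossible for small $t$. Hence there are no stiff indices, and (P) holds.

(b) Since $F\ge0$, the inequality in $(G_p)$ holds on all of $\R^N$ with a larger constant. The function $g$ is proportional to $\lambda$. So for each large $\lambda$,
\begin{equation}\label{growth}
F(z)+g(z)\ge F(0)+\|z\|^p\qquad\text{for all }z .
\end{equation}
Start at $c_0=\gamma_0=0$, so that $E_0\le F(0)$. If $k$ is not stiff, then $E_{k+1}\le E_k$. If $k$ is stiff, then testing with $\alpha=0$ and using \eqref{origin} gives
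\[
E_{k+1}\le F(0)-g^*(\gamma_{k+1})+\|z_{k+1}\|^2/(2t)\le F(0)+C\delta^p .
\]
Thus $E_k\le F(0)+C\delta^p$ for all $k$.

Suppose that $\{s_k\}$ converges. Then $z_k\to z_*$, $\gamma_k\to\gamma_*$ and $e_k\to0$. By Lemma \ref{basic}, $0$ is a regular subgradient of $\Lambda$ at $(z_*,\gamma_*)$, and
\[
F(0)+\|z_*\|^p\le\Lambda(z_*,\gamma_*)=F(z_*)+g(z_*)\le F(0)+C\delta^p .
\]
For small $t$, fact (F2) at the point $(0,0)$ forces $\Lambda(z_*,\gamma_*)=\Lambda(0,0)=F(0)$. By \eqref{growth}, $z_*=0$, and so $\gamma_*=0$. But then \eqref{fix} gives $(G_2)$, a contradiction.
\end{proof}

\section{Examples of Nonconvergence}\label{s5}

\subsection{Loss Functions with a Cusp}

\begin{theorem}\label{cycle}
Let $m\ge2$, and let $\ell:\R\to[0,\infty)$ be any lower semi-continuous subanalytic function with a cusp. There is a problem \eqref{svm} with the following properties. The kernel matrix is nonsingular. Each $L(\bx_i,y_i,\cdot)$ is either $\ell$ or a weakly convex subanalytic function. For every sufficiently large $\beta$, the method generates a nonconstant periodic sequence $\{s_k\}$ from an initial value in a fixed bounded set.
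\end{theorem}

\begin{proof}
Multiplying all $\ell_i$, $\lambda$, $\beta$ and $\gamma_k$ by one positive factor does not change $s_k$. So we may prescribe the $\ell_i$ instead of $L$. Take $\lambda=1/p$. Given an invertible matrix $H$, let $\Phi_1,\dots,\Phi_N$ be the columns of $H^{-1}$, and let all other basis functions vanish at the inputs. Then $g(z)=\frac1p\|Hz\|_p^p$, and the kernel matrix is nonsingular.

By Section \ref{s3}, a sequence $z_k$, with $\gamma_k=c_k=\nabla g(z_k)$, is generated by the method exactly when
\begin{equation}\label{orbit}
\big(z_{k+1}+t(\gamma_{k+1}-\gamma_k),\ -\gamma_{k+1}-(z_{k+1}-z_k)/t\big)
\end{equation}
has its $i$-th pair of coordinates in $\Gamma_t(\ell_i)$ for all $i$ and $k$. We construct an oscillation that rotates through $n$ identical groups of samples, and then design the losses of two further samples to hold it in place.

\emph{Step 1: the loss near the cusp.} Let $(\sigma,v)$ be the cusp, and put $\psi(x)=\ell(\sigma+x)-\ell(\sigma)-vx$. A reflection of $\ell$ can be absorbed into the signs of the columns of $H$. By (F1) and $\ell\ge0$, we may therefore assume that for some $b>0$ and $1<r<2$,
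\[
\psi(x)\sim-bx^r\ \ (x\downarrow0),\qquad \psi(x)\ge-C|x|^r\ \ (x\in\R).
\]
For small $x>0$ and all $x'\in\R$ we then have
\[
\psi(x')-\psi(x)-\psi'(x)(x'-x)\ge-Cx^{r-2}(x'-x)^2 .
\]
For $|x'-x|\le x/2$ this is Taylor's formula. Otherwise the left side is at least $-C|x'-x|^r$, which suffices. Since $|\psi''(x)|\asymp x^{r-2}$, there is $\theta_0\in(0,1)$ such that
\begin{equation}\label{inside}
(\tau,\ell'(\tau))\in\Gamma_t(\ell)\quad\text{whenever $\tau-\sigma>0$ is small and }t|\ell''(\tau)|\le2\theta_0 .
\end{equation}

\emph{Step 2: the kernel.} Choose $n\ge3$ with $\varrho:=|1-e^{2\pi\mathrm i/n}|^2<\theta_0$, and put
\[
\eta_0=\frac{\theta_0(1+\varrho)-\varrho}{1-\theta_0^2}>0,\qquad \varphi=\sqrt{\varrho+\theta_0\eta_0},\qquad \chi_{\theta,\eta}(d)=(d-\theta)(d+\eta)-\theta\varphi^2d+\varphi^2 .
\]
Then $\chi_{\theta_0,\eta_0}(d)=d^2-\varrho d+\varrho$, whose roots are $1-e^{\pm2\pi\mathrm i/n}$.

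Let $J(x)=x^{1/(q-1)}$ be the real root. Choose $U_*$ such that $U_*$, $\sigma\pm U_*$ and $\rho_*:=-v-J(\sigma-U_*)$ are all nonzero. Put $R_*=\rho_*^{q-1}-\sigma$, and choose $D>0$ with
\begin{equation}\label{weight}
DJ'(\sigma+U_*)>nJ'(\sigma-U_*).
\end{equation}
We take $N=3n+2$, write $z=(P,Q,R,U,W)$ with $P,Q,R\in\R^n$, and set
\[
pg(z)=\sum_{j=1}^n\big(|Q_j-\varphi(P_j-W)|^p+|P_j-U|^p+|P_j+R_j|^p\big)+|U|^p+D|W+U|^p .
\]
The $N$ linear forms here are independent. With $\mu_j=J(Q_j-\varphi(P_j-W))$ and $\rho_j=J(P_j+R_j)$, the gradient of $g$ has components
\begin{gather*}
\gamma_{P_j}=-\varphi\mu_j+J(P_j-U)+\rho_j,\qquad \gamma_{Q_j}=\mu_j,\qquad \gamma_{R_j}=\rho_j,\\
\gamma_U=-\sum_jJ(P_j-U)+J(U)+DJ(W+U),\qquad \gamma_W=\varphi\sum_j\mu_j+DJ(W+U).
\end{gather*}
We give each $P_j$ the loss $\ell$, each $Q_j$ the loss $|\tau|$, and each $R_j$ the loss $(|\rho_*|+1)|\tau-R_*|$. The losses of $U$ and $W$ are chosen in Step 4.

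\emph{Step 3: the rotating solution.} We seek a sequence in which each iteration shifts the entries of $P,Q,R$ cyclically by one place, while $U$ and $W$ stay fixed. Then $\gamma_U$ and $\gamma_W$ stay fixed too. On $\R^n$, the differences in \eqref{orbit} become the cyclic difference $(\Delta w)_j=w_j-w_{j-1}$. Scalar functions act entrywise, and $\one=(1,\dots,1)$.

We require $Q+t\Delta\mu=0$ and $R+t\Delta\rho=R_*\one$, so that these coordinates of $\alpha_k$ sit at the kinks of their losses. The second equation reads $\rho^{q-1}+t\Delta\rho=P+R_*\one$. Since $\rho_*\ne0$, it defines an analytic function $\rho(P,t)$ near $(\sigma\one,0)$. Put $Y=J(P-U\one)+\rho(P,t)$. The first equation becomes
\[
P=W\one-(t\Delta\mu+\mu^{q-1})/\varphi .
\]
In view of \eqref{inside}, for the $P$-coordinates we solve
\begin{equation}\label{wave}
t\,\ell'\big(P+t\Delta(Y-\varphi\mu)\big)+t(Y-\varphi\mu)+\Delta P=0 .
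\end{equation}

For $(\theta,\eta)$ near $(\theta_0,\eta_0)$ and small $t$, define scalars $\bar P>\sigma$ near $\sigma$, $\bar\mu>0$, $W$ and $\bar U$ by
\begin{gather*}
t\ell''(\bar P)=-\theta,\qquad (q-1)\bar\mu^{q-2}=\eta t,\qquad W=\bar P+\bar\mu^{q-1}/\varphi,\\
J(\bar P-\bar U)+J(\bar P+R_*)=\varphi\bar\mu-\ell'(\bar P).
\end{gather*}
Then $\mu=\bar\mu\one$, $U=\bar U$ solves \eqref{wave}, with $P=\bar P\one$. As $t\to0$, we have $(\bar P,\bar\mu,\bar U)\to(\sigma,0,U_*)$ in $C^1$ with respect to $(\theta,\eta)$. We perturb this solution by setting
\[
\mu=\bar\mu\one+\frac At(w^0+w),\qquad U=\bar U+\frac At\,h .
\]
Here $w^0_j=\cos(2\pi j/n)$, $h\in\R$, and $w$ lies in the real span of the Fourier modes other than $0,\pm1$.

To first order in $A$, the vector $P$ changes by $-A\varphi^{-1}(\Delta+\eta)(w^0+w)$. The vector $tY$ changes by $-AJ'(\bar P-\bar U)h\one+O(tA)$. Hence $-\varphi$ times the derivative of the left side of \eqref{wave} with respect to $A$, at $A=0$, converges as $t\to0$ to
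\[
\Xi(w,h,\theta,\eta)=\chi_{\theta,\eta}(\Delta)(w^0+w)+\varphi J'(\sigma-U_*)h\one .
\]
The convergence is in $C^1$ near the point $(0,0,\theta_0,\eta_0)$. Since $\bar P-\sigma\asymp t^{1/(2-r)}$, there is $K$ such that for $|A|\le t^K$ the left side of \eqref{wave} is smooth in $(A,w,h,\theta,\eta)$, with derivatives up to order three of size $O(t^{-K})$. Take $A=t^{K'}$ for a sufficiently large integer $K'$. Then $-\varphi/A$ times the left side of \eqref{wave} also converges to $\Xi$ in $C^1$.

The map $\Xi$ has $n$ variables and $n$ components, and it vanishes at $(0,0,\theta_0,\eta_0)$. Its Jacobian there is invertible. Indeed, $h$ controls the constant mode, and $\chi_{\theta_0,\eta_0}(\Delta)$ is invertible on the modes of $w$. The variables $\theta$ and $\eta$ control the modes $\pm1$, because the numbers
\[
\partial_\theta\chi=-(1+\varphi^2)d-\eta_0,\qquad \partial_\eta\chi=d-\theta_0
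\]
are linearly independent over $\R$ when $d$ is not real.

So for each small $t$, equation \eqref{wave} has a unique solution $(w,h,\theta,\eta)$ in a fixed small ball about this point, and the solution tends to the centre. By uniqueness and (F1), it is subanalytic in $t$. The resulting $\mu$ is not a constant vector. The arguments of $\ell'$ in \eqref{wave} are $\bar P+O(A)$, so \eqref{inside} applies to them. The second entries of \eqref{orbit} for $Q_j$ and $R_j$ tend to $0$ and $-\rho_*$, so for small $t$ they are subgradients at the kinks. Thus the required condition holds in all the coordinates $P_j,Q_j,R_j$.

\emph{Step 4: the last two losses.} Put $\zeta=\varphi\bar\mu+v-\ell'(\bar P)$. We have $0<v-\ell'(\bar P)\asymp(\bar P-\sigma)/t$. The definitions in Step 3 therefore give, as $t\to0$,
\[
\zeta\ge\varphi\bar\mu,\qquad 0<\bar P-\sigma<W-\sigma=O(t\zeta),\qquad U_*-U\sim\zeta/J'(\sigma-U_*).
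\]
Let $\gamma_U^*$ and $\gamma_W^*$ be the limits of $\gamma_U$ and $\gamma_W$. Then $\gamma_U-\gamma_U^*=O(U_*-U)$. Since $\sum_j\mu_j=n\bar\mu$, condition \eqref{weight} gives, for small $t$,
\[
\gamma_W^*-\gamma_W=\Big(\frac{DJ'(\sigma+U_*)}{J'(\sigma-U_*)}+o(1)\Big)\zeta-n\varphi\bar\mu>0 .
\]
The functions $U(t)$ and $W(t)$ are subanalytic and nonconstant near $t=0$, so they are strictly monotone there. We may thus define
\[
\ell_U'(U(t))=-\gamma_U(t),\qquad \ell_W'(W(t))=-\gamma_W(t)
\]
on a short interval to the left of $U_*$ and a short interval to the right of $\sigma$, respectively. By (F1) and the two estimates above, $\ell_U'$ is Lipschitz and $\ell_W'$ is increasing. Their primitives are convergent Puiseux series, hence subanalytic.

Extend each primitive beyond both ends of its interval by tangent parabolas opening upwards, and add a constant to make it nonnegative. The resulting losses $\ell_U,\ell_W$ are $C^1$, weakly convex, subanalytic and independent of $t$. For small $t$, the graphs of their derivatives lie in $\Gamma_t(\ell_U)$ and $\Gamma_t(\ell_W)$. Hence the condition on \eqref{orbit} holds in the last two coordinates as well. The resulting sequence is nonconstant, has period $n$, and stays bounded as $t\to0$.
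\end{proof}

\subsection{A Singular Kernel Matrix}

\begin{example}\label{singular}
Let $N=2$, $\bx_1=\bx_2$ and $y_1\ne y_2$, with some $\phi_n(\bx_1)\ne0$. Take $\ell_1(\tau)=\max\{0,1-|\tau|\}$ and $\ell_2(\tau)=2|\tau|$. Parts (i) and (ii) of Assumption \ref{ass} hold. We show that $\{s_k\}$ does not converge for any $\beta$ and any initial value.

The identity $e_k=a_k+r_k$ and the inclusions $(u_{k,i},\xi_{k,i})\in\Gamma_t(\ell_i)$ remain valid. Here $z_k=(\zeta_k,\zeta_k)$, where $\zeta_k$ is a fixed positive multiple of $(\gamma_{k,1}+\gamma_{k,2})^{q-1}$. Suppose that $\zeta_k\to\zeta$. By symmetry we may assume $\zeta\ge0$. Then $a_k\to0$, so $\xi_k+\gamma_{k+1}\to0$. Since $|\xi_{k,1}|\le1$ and $|\xi_{k,2}|\le2$, the multipliers are bounded. Moreover $\xi_{k,2}\le1+o(1)$, so eventually $u_{k,2}\le0$. Hence
\[
t(\gamma_{k+1,2}-\gamma_{k,2})=u_{k,2}-\zeta_{k+1}\le-\zeta+o(1),
\]
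and boundedness forces $\zeta=0$. The symmetric argument now applies too, so eventually $u_{k,2}=0$ and $r_{k,2}\to0$. Since $r_{k,1}+r_{k,2}\to0$, it follows that $u_{k,1}\to0$. But $\Gamma_t(\ell_1)$ is closed and contains no pair with first entry $0$. This is a contradiction.
\end{example}

\section{Final Remarks}

Among locally bounded, lower semi-continuous, subanalytic losses, those without a cusp form the largest class that contains the weakly convex ones and on which the splitting method converges for every nonsingular kernel matrix and every large penalty. This exactness refers to the model of \cite{MWY}, in which the loss may vary with the sample. A particular problem with a cusp can still be well behaved, as Theorem \ref{exact}\,(a) shows. Our thresholds come from compactness arguments and are not explicit.

The evenness of $q$ makes $g^*$ a polynomial. This gives both the finite representation in Lemma \ref{eb} and the \L ojasiewicz inequality for $\Lambda$. We do not know whether Theorem \ref{main} holds in an infinite-dimensional $p$-norm RKBS for the other exponents $p\in(1,2)$.

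\begin{thebibliography}{99}
\bibitem{AS} F. Atenas and M. Solodov, Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity, arXiv:2611.35197, 2026.
\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, \emph{Math. Program.} 137 (2013), 91--129.
\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, Clarke subgradients of stratifiable functions, \emph{SIAM J. Optim.} 18 (2007), 556--572.
\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.
\bibitem{HeYuan} B. He and X. Yuan, On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers, \emph{Numer. Math.} 130 (2015), 567--577.
\bibitem{Hoffman} A. J. Hoffman, On approximate solutions of systems of linear inequalities, \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.
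\bibitem{LiPong} G. Li and T. K. Pong, Global convergence of splitting methods for nonconvex composite optimization, \emph{SIAM J. Optim.} 25 (2015), 2434--2460.
\bibitem{LYCM} H. Lin, J. Yang, S. Chen and S. Ma, Fixed-parameter ADMM for nonconvex nonsmooth optimization, arXiv:2612.33172, 2026.
\bibitem{MWY} M. Mo, Y. Wei and Q. Ye, Splitting method for support vector machine in reproducing kernel Banach space with lower semi-continuous loss function, arXiv:2302.06855, 2023.
\bibitem{MoYe} M. Mo and Q. Ye, Splitting method for support vector machine with lower semi-continuous loss, arXiv:2208.12522, 2022.
\bibitem{Richter} H. Richter, Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten, \emph{Bl. Deutsch. Ges. Versicherungsmath.} 3 (1957), 147--162.
\bibitem{TP} A. Themelis and P. Patrinos, Douglas--Rachford splitting and ADMM for nonconvex optimization: tight convergence results, \emph{SIAM J. Optim.} 30 (2020), 149--181.
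\bibitem{WYZ} Y. Wang, W. Yin and J. Zeng, Global convergence of ADMM in nonconvex nonsmooth optimization, \emph{J. Sci. Comput.} 78 (2019), 29--63.
\bibitem{XuYe} Y. Xu and Q. Ye, Generalized Mercer kernels and reproducing kernel Banach spaces, \emph{Mem. Amer. Math. Soc.} 258 (2019), no. 1243.
\bibitem{ZL} J. Zhang and Z.-Q. Luo, A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization, \emph{SIAM J. Optim.} 32 (2022), 2319--2346.
\end{thebibliography}

\end{document}
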